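# The price of crawling at a constant rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crawler keeps copies of $n$ pages that change independently at known rates, and it fetches one page per time slot. Azar, Horvitz, Lubetzky, Peres and Shahaf found the best policy with independent, identically distributed fetches in $O(n\log n)$ operations, and observed that its derandomization is nearly optimal in experiments. We give a randomized algorithm, with expected running time $O(n\log n)$, that has a guarantee against all policies. The benchmark is the optimum of the relaxation in which only the average bandwidth is limited. If no page takes more than a share $\delta$ of the bandwidth in that optimum, our schedule loses in expectation at most a fraction $\min\{0.04,\,C\delta^{3/2}\}$ of it, where $C$ is an absolute constant. No slotted policy, even an adaptive one, can improve the exponent $3/2$ in the worst case or replace $0.04$ by $0.03$.

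web crawling | periodic scheduling | approximation algorithms

---

A cache of changing pages must decide when to fetch each of them. If only the long-run number of fetches is limited, it is best to fetch each page periodically, at rates given by the concave program of Cho and Garcia-Molina (ref. 1). Periodic streams with unrelated periods produce bursts, however, and a crawler of fixed capacity must make its fetches one at a time, in evenly spaced slots. We determine the worst-case order of the freshness lost to this restriction.

Our starting point is the theorem of Azar et al. (ref. 2), which finds in $O(n\log n)$ operations the best policy that draws its pages independently from a fixed distribution. They turn the resulting frequencies into a cyclic schedule, which reached 99% of the Cho–Garcia-Molina optimum in their experiments. That figure does not hold for every input. Any policy with those frequencies can fall below 91%, even when each page takes an arbitrarily small share of the bandwidth (*Remark 9*). Later work added politeness constraints (ref. 3) and studied a greedy slotted policy experimentally (ref. 4).

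Two lines of work give guarantees for slotted schedules. First, the problem is a special case of the recharging bandits of Kleinberg and Immorlica (ref. 5), whose general form is NP-hard (ref. 6). Their approximation scheme comes within $1-\epsilon$ of the best slotted policy. Its running time is polynomial in $n$ for fixed $\epsilon$, but not polynomial in $1/\epsilon$.

Second, one can seek a sequence in which a page of target rate $\rho_i\le\delta$ never waits more than $(1+\epsilon)/\rho_i$ slots, which loses at most a fraction $\epsilon$ of the freshness. Such sequences exist with $\epsilon\to0$ as $\delta\to0$ (ref. 7), and with $\epsilon=O(\sqrt\delta)$ (ref. 8). A recent preprint obtains $\epsilon=O(\delta\log^3(1/\delta))$ (ref. 9, theorem 6, stated for rates within a factor of two). Since waiting times are integers, a general bound of this kind cannot be $o(\delta)$.

We show that the worst-case loss of freshness has the smaller order $\delta^{3/2}$, and that this order can be attained in the running time of ref. 2, in expectation. When $\delta=O(1/n)$, the schedule is within a factor $1-O(n^{-3/2})$ of every policy. For large $\delta$ we guarantee 96%. In that regime the scheme of ref. 5 can get closer to the best slotted policy, at a higher computational cost.

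Several of our tools are borrowed. Round-robin trees are standard in perfectly periodic scheduling (ref. 7), and randomly shifted progressions are interleaved in refs. 5 and 10. Rounding to powers of two is classical in inventory theory (ref. 11), and the version with one exceptional page is due to Kempe, Schulman and Tamuz (ref. 10). The main new steps are the compression of arbitrary rates into $O(\delta^{-1/2})$ trees with squared error $O(\delta^{3/2})$, and the matching Fourier lower bound.

> **Significance.** Refresh rates are usually optimized as though fetches could be made at arbitrary times, although a crawler works at a steady pace. We find the worst-case order of the freshness lost by keeping that pace, and attain it in near-linear expected time. The guarantee holds for all utilities and change rates in the standard memoryless models.

## Near-Optimal Slotted Update Policy

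We use the two models of ref. 2. Page $i$ has utility $\mu_i>0$, which the server collects per unit of time while its copy is fresh. Pages change independently, the cache starts empty, and the server learns about changes to a page only by fetching it. A *slotted policy* fetches one page at each time $t=1,2,\dots$. It may be randomized and may depend on all past observations. Its *value* $V$ is the lower limit, as $T\to\infty$, of its expected utility over $T$ time units, divided by $T$.

**Discrete-Time Policies.** Page $i$ changes in each slot with probability $\Delta_i\in(0,1)$. Call the time from a fetch to the next fetch of the same page its *gap*. A fetch with gap $g$ earns $\mu_i\sum_{k=0}^{g-1}(1-\Delta_i)^k$ in expectation. In this model put $\alpha_i=-\ln(1-\Delta_i)$.

**Continuous-Time Policies.** Page $i$ changes at Poisson rate $\Delta_i>0$, with time scaled so that the bandwidth is 1. A fetch with gap $g$ earns $\mu_i\int_0^g e^{-\Delta_is}\,ds$. In this model put $\alpha_i=\Delta_i$.

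In both cases a fetch with gap $g$ earns

$$H_i(g)=w_i\,(1-e^{-\alpha_ig}),\qquad w_i=\mu_i/\Delta_i .$$

Evenly spaced fetches at rate $\rho$ correspond to earnings of $\varphi_i(\rho)=\rho H_i(1/\rho)$ per unit of time, with $\varphi_i(0)=0$. Define

$$\mathrm{OPT}=\max\Big\{\sum_i\varphi_i(\rho_i):\ \rho_i\ge0,\ \sum_i\rho_i=1\Big\}. \tag{1}$$

Let $\rho^*$ be the maximizer, which is unique, and put $\delta=\max_i\rho_i^*\ge1/n$. We verify below that $V\le\mathrm{OPT}$ for every slotted policy in either model. In continuous time, Eq. **1** is the program of ref. 1, and OPT is the best value attainable when fetches may be made at arbitrary times at average rate 1.

**Problem 1 (Slotted Policy).** INPUT: *The pairs $(\mu_i,\Delta_i)$, $i=1,\dots,n$, in either model.*

OUTPUT: *A slotted policy whose value is as close as possible to* OPT.

**Solution.** We count arithmetic, comparisons, floor, exp, log and the sampling of a uniform real number as single operations. The letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line. The constant $C$ in the theorem is large, and we have not tried to optimize it.

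**Theorem 1.** *The following hold in both models.*

*(i) For every input, Algorithm 1 constructs, in expected time $O(n\log n)$, a slotted policy with*

$$V\ \ge\ \big(1-\min\{0.04,\ C\delta^{3/2}\}\big)\,\mathrm{OPT}.$$

*The value is averaged over the initial random choices of the algorithm. Given these choices the schedule is deterministic, and each successive fetch is found in time $O(\log n)$.*

*(ii) For every sufficiently large $n$ there is an input with $n$ pages and $\delta\le2/n$ on which every slotted policy has $V\le(1-c\,\delta^{3/2})\,\mathrm{OPT}$. There is also an input with two pages on which every slotted policy has $V<0.97\,\mathrm{OPT}$.*

By a *forest* we mean a collection of rooted trees whose leaves are the pages. Each root has a positive rate, and each internal node divides its rate equally among its children. The forest is *normalized* if the root rates, and hence the leaf rates, sum to 1. The absolute constant $\delta_0\le1/2$ below is fixed in the proof.

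**Algorithm 1: Find a Slotted Policy**

1. Compute an approximation $p$ to $\rho^*$ (*Claim 3*).
2. If $\max_ip_i>\delta_0$, return the power-of-two schedule for $p$ (*Claim 7*).
3. Otherwise let $L=\lfloor1/\max_ip_i\rfloor$, and build a normalized forest of $O(\sqrt L)$ trees whose leaf rates are close to $p$ (*Claim 6*).
4. Return the schedule that *Algorithm 2* produces from this forest.

**Algorithm 2: Interleave a Normalized Forest**

1. For each root $\sigma$, of rate $f_\sigma$, draw $\theta_\sigma\in[0,1)$ uniformly and independently.
2. Let this root tick at the virtual times $(\theta_\sigma+k)/f_\sigma$, $k=0,1,2,\dots$.
3. Let each internal node pass the ticks that it receives to its children in cyclic order.
4. Order all ticks by virtual time. In slot $t$, fetch the page that receives the $t$th tick.

The exponent comes from balancing two errors. Interleaving $K$ trees perturbs the gaps and costs $O(K\delta^2)$, while using few trees forces the rates away from $\rho^*$. With $K$ of order $\delta^{-1/2}$, both costs can be made $O(\delta^{3/2})$.

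**Proofs.** We first justify the benchmark. After a fetch of page $i$, the server sees nothing of that page until it fetches it again. The gap is therefore independent of the changes to page $i$ after the fetch, even for an adaptive policy. Hence the expected utility over $T$ time units is the expectation of $\sum H_i(g)$, where the sum is over all fetches and the last gap of each page is cut off at the horizon.

With $y=\alpha_i/\rho$ we have

$$\varphi_i'(\rho)=w_i\big(1-(1+y)e^{-y}\big),\qquad -\frac{\rho^2\varphi_i''(\rho)}{\varphi_i(\rho)}=\frac{y^2}{e^y-1}. \tag{2}$$

Thus $\varphi_i$ is increasing and strictly concave, with $\varphi_i'(0)=w_i$. It follows that $\rho^*$ is unique, and that there is $\lambda>0$ with $\varphi_i'(\rho_i^*)=\lambda$ when $\rho_i^*>0$ and $w_i\le\lambda$ when $\rho_i^*=0$. Put $h_i=\varphi_i(\rho_i^*)-\lambda\rho_i^*\ge0$, so that

$$\mathrm{OPT}=\lambda+\sum_ih_i\ \ge\ \lambda .$$

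Define the *loss* of a gap $g\ge 0$ of page $i$ as $\ell_i(g)=\lambda+h_ig-H_i(g)$.

**Claim 2.** *For all $i$ and all $g\ge0$, we have $0\le\ell_i(g)\le\lambda(1-\rho_i^*g)^2$.*

*Proof:* If $\rho_i^*=0$, then $h_i=0$ and $0\le H_i\le\lambda$, which suffices. Otherwise put $\tau=1/\rho_i^*$. Then $\lambda=H_i(\tau)-\tau H_i'(\tau)$ and $h_i=H_i'(\tau)$, so $\ell_i(\tau)=\ell_i'(\tau)=0$. By Taylor's formula,

$$\ell_i(g)=(g-\tau)^2\int_0^1(1-s)\,\ell_i''\big(\tau+s(g-\tau)\big)\,ds .$$

The function $\ell_i''=-H_i''$ is nonnegative and nonincreasing. The integral is therefore nonnegative and at most its value at $g=0$, which is $\ell_i(0)/\tau^2=\lambda/\tau^2$. □

Suppose that page $i$ is fetched $n_i$ times in $T$ time units, and let $W_i$ be the sum of $H_i(g)$ over these fetches. Its gaps sum to at most $T$, so

$$\Lambda_i:=\lambda n_i+h_iT-W_i\ \ge\sum_{\text{fetches of }i}\ell_i(g)\ \ge\ 0. \tag{3}$$

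Summing over $i$ gives $V\le\mathrm{OPT}$ for any policy, slotted or not, that makes at most $T+o(T)$ fetches in expectation.

We approximate $\rho^*$ by a standard method of discrete resource allocation (ref. 12; see ref. 13 for such methods in crawling).

**Claim 3.** *Let $\epsilon=10^{-4}n^{-2}$. In time $O(n\log n)$ one can find a probability vector $p$ with $p_i\ge(1-\epsilon)\rho_i^*$ and $p_i\ge cn^{-3}$ for all $i$. In particular, $\|p-\rho^*\|_1\le2\epsilon$ and $\delta/2\le\max_ip_i\le2\delta$.*

*Proof:* Let $M=10^4n^3$, and consider the $n$ decreasing lists $(\varphi_i'(k/M))_{k=1}^M$. Frederickson and Johnson (ref. 12) select the $M$th largest element of $n\le M$ sorted lists in time $O(n+n\log(M/n))$, given constant-time access to the entries. A binary search in each list then gives the number $k_i$ of its entries among the $M$ largest, with ties broken arbitrarily.

List $i$ has exactly $\lfloor M\rho_i^*\rfloor$ entries that are at least $\lambda$. These number at most $M$ in total, so $k_i\ge\lfloor M\rho_i^*\rfloor$. Take $p_i=(k_i+1)/(M+n)$. □

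The next claim bounds the cost of interleaving.

**Claim 4.** *Given a normalized forest with $K$ trees and leaf rates $r_i$, Algorithm 2 yields*

$$V\ \ge\ \mathrm{OPT}-\lambda\Big(\sum_i\frac{(r_i-\rho_i^*)^2}{r_i}+\frac{K\delta^2}{4}\Big).$$

*Proof:* Almost surely no two ticks coincide. By induction down each tree, a node of rate $r$ receives ticks exactly $1/r$ apart, the first of them in $[0,1/r)$.

Fix a page $i$ and an index $k$, and condition on the phase of the root above $i$. This determines the virtual time $v$ of the $k$th tick of $i$. The $k$th gap $g$ of $i$ is the number of ticks in $(v,v+1/r_i]$. The root $\sigma$ above $i$ contributes exactly $f_\sigma/r_i$ of them. Each other root $\sigma$ independently contributes $\lfloor f_\sigma/r_i\rfloor$ or $\lceil f_\sigma/r_i\rceil$, with mean $f_\sigma/r_i$. Hence $\mathbb E g=1/r_i$ and $\operatorname{Var}g\le K/4$, and *Claim 2* gives

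$$\mathbb E H_i(g)\ \ge\ \lambda+\frac{h_i}{r_i}-\lambda\Big(\big(1-\rho_i^*/r_i\big)^2+\frac{K\delta^2}{4}\Big).$$

At most $T$ ticks occur by virtual time $T-K$. Whatever the phases, the first $\lfloor r_i(T-K)\rfloor-1$ gaps of page $i$ therefore end within $T$ slots. Sum the last display over these gaps and over $i$, divide by $T$, and let $T\to\infty$. □

We now build the forest. An *item* is a tree together with its root rate. To *raise* an item is to multiply all the rates in it by a common factor of at least 1. Items of equal rate can be *joined* as the children of a new root, which leaves the leaf rates unchanged. We measure changes in the leaf rates by the metric

$$d(r,r')=\Big(\sum_i\big(\sqrt{r_i}-\sqrt{r_i'}\big)^2\Big)^{1/2}.$$

Raising items of total rate $m$ by factors of at most $e^\eta$, where $\eta\le1$, makes a change with $d^2\le m\eta^2$.

The next claim is the main step. A node of rate $x$ can have grandchildren of rate $x/q$ for many different products $q$, so one tree can hold items of many different rates.

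**Claim 5.** *Let $a\ge2$ and $k\ge1$ be integers, and put $\eta=1/(4ka^2)$. Suppose that $N\ge640ka^3$ items have rates in $(b/2,b]$. In expected time $O(N\log N)$, one can raise at least $N/4$ of them by factors of at most $e^\eta$ and assemble them by joins into $O(k\log a)$ trees, leaving the other items unchanged.*

*Proof:* Let $\Pi$ be the set of primes in $(a,2a]$, and let

$$Q=\{\nu m:\ \nu\in\Pi,\ m\in\mathbb Z,\ a<m\le2a\}.$$

If $\nu m=\nu'm'$ with $\nu\ne\nu'$, then $\nu'$ divides $m$ and $m<2\nu'$, so $m=\nu'$. Each element of $Q$ thus has at most two representations, and we fix one. Together with Chebyshev's bound $|\Pi|\ge ca/\log a$, this gives

$$a^2\ \ge\ |Q|\ \ge\ a|\Pi|/2\ \ge\ ca^2/\log a .$$

Let $s=\lceil3/(\eta|Q|)\rceil$. Then $s=O(k\log a)$ and $s|Q|\le4/\eta$.

Draw $x_1,\dots,x_s$ independently, with $\ln x_\sigma$ uniform on $[\ln(a^2b/2),\ln(8a^2b)]$. This interval has length less than 3. Say that an item of rate $\rho$ is *caught* by the pair $(\sigma,q)$, where $q\in Q$, if $\rho\le x_\sigma/q<\rho e^\eta$.

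The intervals $[\ln(q\rho),\ln(q\rho)+\eta)$, $q\in Q$, lie in the sampling interval. They are disjoint, because the logarithms of distinct positive integers up to $4a^2$ differ by at least $1/(4a^2)\ge\eta$. A given item therefore remains uncaught with probability at most $(1-\eta|Q|/3)^s\le1/e$. By Markov's inequality, at least half of the items are caught with probability at least $1-2/e$. Resample until this happens. A trial takes time $O(N\log N)$: sort the $s|Q|\le N$ numbers $x_\sigma/q$ and search among them for each item.

Assign each caught item to one pair $(\sigma,q)$ that catches it, and provisionally raise its rate to $x_\sigma/q$. Then make three passes.

1. For each $(\sigma,q)$, with $q=\nu m$, join the assigned items in groups of $m$. Each full group has rate $x_\sigma/\nu$.
2. For each $(\sigma,\nu)$, join the groups from the first pass in groups of $\nu$. Each full group now has rate $x_\sigma$.
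3. For each $\sigma$, join all the groups from the second pass, if there are any, under one root.

This produces at most $s$ trees. Restore to its original state every item that was left out in the first or second pass. The number of such items is at most

$$s|Q|\cdot2a+s|\Pi|\cdot4a^2\ \le\ 10a\,s|Q|\ \le\ 160ka^3\ \le\ N/4 .$$

At least $N/2-N/4$ items remain in the trees. □

**Claim 6.** *Let $L\ge2$ be an integer, and let $p$ be a probability vector with $0<p_i\le1/L$ for all $i$. In expected time $O(n\log n)$ one can build a normalized forest, with $O(\sqrt L)$ trees and $O(n)$ nodes, whose leaf rates satisfy $r_i\ge cp_i$ and $d(r,p)^2=O(L^{-3/2})$.*

*Proof:* Start with one item of rate $p_i$ for each page. For $j\ge0$ put $b_j=2^{-j}/L$, and call $(b_j/2,b_j]$ *octave* $j$.

*Step 1: Thin the octaves.* Raise each rate to the next number of the form $2^{-k/L}/L$, with $k\ge0$ an integer. This change has $d^2\le L^{-2}$, and the total rate is now at most 2. As long as two items have the same rate and that rate is at most $1/(2L)$, join them. The new rate is again on the grid. With a heap, this takes time $O(n\log n)$. Afterwards each octave $j\ge1$ holds at most $L$ items, and octave 0 holds at most $4L$.

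*Step 2: Collect the smallest items.* Let $J=\lceil2\log_2L\rceil$, and let $j_0<j_1<\cdots$ be the nonempty octaves with index at least $J$, if any. Build one tree with a path $v_0,v_1,\dots$ descending from its root $v_0$. The children of $v_s$ are $v_{s+1}$, if it exists, and one node whose children are the items of octave $j_s$.

Give $v_0$ rate $2^{1-J}$. An item of octave $j_s$ then receives rate at least $2^{-J-s}/L\ge b_{j_s}$, so no leaf rate decreases. Consequently $d^2$ for this change is at most the total new rate of these leaves, which is $2^{1-J}\le2L^{-2}$.

*Step 3: Compress each remaining octave.* Fix $j<J$ and put

$$\kappa=\kappa_j=640\max\{2^{-j/2}L^{1/2},\ L^{1/4}\}.$$

Let $N$ be the number of items, left in this octave by Step 1, that are still unused. While $N\ge6\kappa$, put

$$u=N/\kappa,\qquad a=\lfloor u^{2/5}\rfloor,\qquad k=\lfloor N/(640a^3)\rfloor,$$

apply *Claim 5*, and set the resulting trees aside. The parameters are admissible: $u\ge6$ gives $a\ge2$, and $u\le L$ gives $N/a^3\ge\kappa u^{-1/5}\ge640$, so $k\ge1$.

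We have $k=\Theta(N/a^3)=\Theta(\kappa u^{-1/5})$ and $\eta=O(a/N)$. The round therefore creates $O(\kappa u^{-1/5}\log u)$ trees and makes a change with

$$d^2\le Nb_j\eta^2=O(b_ja^2/N)=O\big(u^{-1/5}\,b_j/\kappa\big).$$

Each round multiplies $u$ by at most $3/4$, and $u\ge6$ in every round. The sums of $u^{-1/5}\log u$ and of $u^{-1/5}$ over the rounds are thus $O(1)$. Different rounds alter disjoint sets of leaves, so their values of $d^2$ add. Keep each of the fewer than $6\kappa$ unused items as a tree of its own.

Octave $j$ has now produced $O(\kappa_j)$ trees and a change with $d^2=O(b_j/\kappa_j)$. Over all the octaves,

$$\sum_{j<J}\kappa_j=O\big(L^{1/2}+L^{1/4}\log L\big)=O(L^{1/2}),\qquad \sum_{j<J}\frac{b_j}{\kappa_j}\le L^{-3/2}\sum_{j\ge0}2^{-j/2}.$$

Since $N$ decreases geometrically within each octave, the expected time is $O(n\log n)$.

*Step 4: Normalize.* The present leaf rates $r'$ satisfy $r_i'\ge p_i$, and $d(r',p)=O(L^{-3/4})$ by the triangle inequality. Let $S=\sum_ir_i'$ and $r=r'/S$. The reverse triangle inequality gives

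$$d(r,r')=\big|\sqrt S-1\big|\le d(r',p).$$

Hence $d(r,p)=O(L^{-3/4})$ and $S=O(1)$, so $r_i\ge cp_i$. Only $O(n)$ nodes with a single child have been created, so the forest has $O(n)$ nodes. □

For large $\delta$ we use a deterministic form of the construction in ref. 10.

**Claim 7.** *Given $p$ from Claim 3, one can construct in time $O(n\log n)$ a cyclic schedule with $V\ge0.96\,\mathrm{OPT}$.*

*Proof:* The case $n=1$ is trivial, so assume $n\ge2$. Let $\beta_i\le1/2$ be the power of two with $\beta_i\le p_i<2\beta_i$, and let $\psi_i$ be the affine function that agrees with $\varphi_i$ at $\beta_i$ and $2\beta_i$. We first show that

$$\psi_i\ge0.9602\,\varphi_i\quad\text{on }[\beta_i,2\beta_i]. \tag{4}$$

For $y>0$,

$$\frac{e^y-1}{y^2}\ \ge\ \frac1y+\frac12+\frac y6+\frac{y^2}{24}+\frac{y^3}{120}\ \ge\ \frac32 .$$

The last step holds because the middle expression is convex and its tangent at $y=5/3$ has slope $0.015$ and intercept greater than $1.507$. By Eq. **2**, the function $f(z)=\varphi_i(\beta_iz)$ thus satisfies $-f''(z)\le\frac23f(z)/z^2$.

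Fix $x\in[1,2]$, and let $A+Bz$ be the tangent to $f$ at $x$. Then $A,B\ge0$ and $f(z)\le A+Bz$. It follows that $f(z)-\frac23(A\ln z-Bz\ln z)$ is convex, and so lies below its chord on $[1,2]$. With $\gamma(x)=\ln x-(x-1)\ln2$, this says that

$$f(x)-\psi_i(\beta_ix)\le\tfrac23\big(A\,\gamma(x)+Bx\,\gamma(2/x)\big).$$

Since $\max\gamma=\ln2-1-\ln\ln2<0.0597$ and $A+Bx=f(x)$, Eq. **4** follows.

Now maximize $\sum_i\psi_i(r_i)$ subject to $\beta_i\le r_i\le2\beta_i$ and $\sum_ir_i=1$. To do so, start from $r_i=\beta_i$ and increase the coordinates in decreasing order of slope. The result has $r_i\in\{\beta_i,2\beta_i\}$ for all $i$ other than some single index $j$. The vector $p$ is feasible, and $\varphi_i(p_i)\ge(1-\epsilon)\varphi_i(\rho_i^*)$ by monotonicity and concavity. Therefore

$$\sum_i\psi_i(r_i)\ \ge\ 0.9602\,(1-\epsilon)\,\mathrm{OPT}\ \ge\ 0.96\,\mathrm{OPT}.$$

It remains to realize this value. Let $P=\max_i1/\beta_i=O(n^3)$. Identify slot $t$ with the cell $[u/P,(u+1)/P)$, where $u$ is obtained by reversing the $\log_2P$ binary digits of $t\bmod P$. A dyadic interval of length $2^{-k}\ge1/P$ then corresponds to a residue class modulo $2^k$, which can be computed in time $O(\log n)$.

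Give each page $i\ne j$ an interval of length $r_i$. Place those with $r_i\ge2\beta_j$ from the left end of $[0,1)$ and the others from the right end, in both cases in decreasing order of length. All these intervals are dyadic, so page $i$ is fetched periodically and earns $\varphi_i(r_i)=\psi_i(r_i)$ per unit of time.

Page $j$ takes the remaining interval. Its length is $r_j\in[\beta_j,2\beta_j]$, and its left endpoint is a multiple of $2\beta_j$. Its slots therefore include a class modulo $1/\beta_j$ and lie within a class modulo $1/(2\beta_j)$, so every gap is $1/\beta_j$ or $1/(2\beta_j)$. If the shorter gaps occupy a fraction $\theta$ of the time, then $r_j=2\theta\beta_j+(1-\theta)\beta_j$. The page thus earns $\theta\varphi_j(2\beta_j)+(1-\theta)\varphi_j(\beta_j)=\psi_j(r_j)$. □

*Proof of Theorem 1(i):* Suppose that *Algorithm 1* builds a forest. By *Claim 3*, $L=\Theta(1/\delta)$ and $d(p,\rho^*)^2\le\|p-\rho^*\|_1\le\delta^2$. By *Claim 6*, the forest has $K=O(\delta^{-1/2})$ trees, with $r_i\ge c\rho_i^*$ and $d(r,\rho^*)^2=O(\delta^{3/2})$. Hence

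$$\sum_i\frac{(r_i-\rho_i^*)^2}{r_i}=\sum_i\big(\sqrt{r_i}-\sqrt{\rho_i^*}\big)^2\big(1+\sqrt{\rho_i^*/r_i}\big)^2=O(\delta^{3/2}).$$

Since $\lambda\le\mathrm{OPT}$, *Claim 4* gives $V\ge(1-C_0\delta^{3/2})\,\mathrm{OPT}$, where $C_0$ does not depend on $\delta_0$.

Choose $\delta_0\le1/2$ with $C_0(2\delta_0)^{3/2}\le0.04$. When the forest is used, $\delta\le2\delta_0$, so the relative loss is also at most $0.04$. Otherwise $\delta\ge\delta_0/2$, and *Claim 7* bounds the relative loss by $0.04\le C\delta^{3/2}$.

Finally, the ticks of each page in *Algorithm 2* form an arithmetic progression, and one traversal of the forest finds all the first terms. A heap of next ticks then produces each fetch in time $O(\log n)$. The same method applies to *Claim 7*, where page $j$ takes every slot in which no other page is due. □

*Remark 8 (other decay laws):* Suppose that a copy of page $i$ of age $s$ yields utility at rate $F_i(s)$, where $F_i$ is continuously differentiable on $[0,\infty)$, convex, and strictly decreasing to 0. Put $H_i(g)=\int_0^gF_i$. Then $\varphi_i$ is again increasing and strictly concave, and $-H_i''$ is nonincreasing. If $\rho_i^*=0$, then $H_i(g)\le\lambda+gF_i(\tau)$ for all $\tau>0$, so $H_i\le\lambda$. Thus *Claims 2–6* apply, and the guarantee $1-C\delta^{3/2}$ holds in the same expected time, provided that $F_i$ and $H_i$ can be evaluated at unit cost. We do not claim the constant $0.04$ in this generality.

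## Limits of Slotted Policies

The hard input has about $\sqrt n$ pages with distinct ideal periods, and all its other pages share a shorter period. A page that is fetched almost periodically gives its set of slots a large Fourier transform near the corresponding frequency. The sets of all the pages partition the slots, so their transforms must nearly cancel, and we show that this cancellation is costly. The idea is a quantitative relative of the Mirsky–Newman argument for exact covering systems.

Write $\chi(y)=\exp(2\pi\mathrm iy)$, and $\widehat A(\omega)=\sum_{t\in A}\chi(\omega t)$ for a finite set $A$. We use the mean value theorem of Montgomery and Vaughan (ref. 14): if the points of a finite set $A\subset\mathbb R$ are at least $D$ apart, then for every interval $B$ and all complex numbers $c_t$,

$$\Big(|B|-\frac1D\Big)\sum_{t\in A}|c_t|^2\ \le\ \int_B\Big|\sum_{t\in A}c_t\,\chi(\omega t)\Big|^2d\omega\ \le\ \Big(|B|+\frac1D\Big)\sum_{t\in A}|c_t|^2 . \tag{5}$$

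*Proof of Theorem 1(ii):* Let $N=\lfloor\sqrt n\rfloor$, $m=n-N$ and $\tau=4m$. For $j=1,\dots,N$, class $j$ consists of one page, with period $\tau_j=\tau\,(1+j/(10N))$. Class 0 consists of the other $m$ pages, each with period

$$\tau_0=\frac{m}{1-\sum_{j=1}^N1/\tau_j}\ \in\ [\tau/4,\ \tau/3].$$

Give each page of class $j$ the parameters $w=1$ and $\alpha=1/\tau_j$, which is possible in either model. The reciprocals of the periods of the $n$ pages sum to 1, and at these rates every derivative in Eq. **2** equals $1-2/e$. These rates are therefore $\rho^*$. It follows that $\mathrm{OPT}=1-1/e$ and $\delta=1/\tau_0\le2/n$, and that a page of class $j$ has

$$h=\frac1{e\tau_j},\qquad \ell(g)=\frac{e^{-x}-1+x}{e}\ \ge\ c\min\{x^2,1\},\quad\text{where }x=\frac g{\tau_j}-1. \tag{6}$$

Fix any sequence of $T$ fetches, and let $\Lambda=\sum_i\Lambda_i=T\cdot\mathrm{OPT}-\sum_iW_i$, in the notation of Eq. **3**. We will prove that

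$$NT/\tau^2\le C(\Lambda+n). \tag{7}$$

Taking expectations and letting $T\to\infty$ then gives $V\le\mathrm{OPT}-cn^{-3/2}$ for every slotted policy, as required.

*Regular slots.* If slot $t$ fetches a page of class $j$ whose next fetch is in slot $t^+\le T$, put $x_t=(t^+-t)/\tau_j-1$. Call $t$ *regular* if $t^+$ exists and $|x_t|\le1/10$. Let $A_j$ and $Z_j$ be the sets of regular and irregular slots of class $j$, and put

$$Z=\bigcup_{j=0}^NZ_j,\qquad E_j=\sum_{t\in A_j}x_t^2+|Z_j|,\qquad E=\sum_{j=0}^NE_j .$$

At most $n$ slots have no successor, so Eqs. **3** and **6** give $E\le C\Lambda+n$.

Since $W_i\le n_i$, the definition of $\Lambda_i$ gives $n_i\ge h_iT-\Lambda_i$. Outside class 0 we have $h_i\ge1/(3\tau)$, and so

$$\sum_{j=1}^N|A_j|\ \ge\ \frac{NT}{3\tau}-\Lambda-E. \tag{8}$$

*Norm estimates.* Let $B=[0.4/\tau,\,1.6/\tau]$, and let $\|\cdot\|$ be the norm of $L^2(B)$. Put $A_j^+=\{t^+:t\in A_j\}$. For $j\ge1$, the points of $A_j$ are at least $0.9\tau$ apart, and so are those of $A_j^+$. The lower bound in Eq. **5** gives

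$$\|\widehat A_j\|^2\ \ge\ \frac{|A_j|}{12\tau}\qquad(j\ge1). \tag{9}$$

For $0\le j\le N$ define $Y_j(\omega)=(\chi(\omega\tau_j)-1)\widehat A_j(\omega)$. Since $t^+=t+\tau_j+\tau_jx_t$, expanding $\chi(\omega\tau_jx_t)$ in a power series gives

$$Y_j(\omega)=\widehat{A_j^+}(\omega)-\widehat A_j(\omega)-\chi(\omega\tau_j)\sum_{k\ge1}\frac{(2\pi\mathrm i\,\omega\tau_j)^k}{k!}\sum_{t\in A_j}x_t^k\,\chi(\omega t).$$

The map $t\mapsto t^+$ is injective, and $A_j^+\setminus A_j\subseteq Z_j$. The sets $A_j^+\setminus A_j$ and $A_j\setminus A_j^+$ thus have the same size, which is at most $|Z_j|$. Apply the upper bound in Eq. **5** to these two sets and to each inner sum. Take $D=0.9\tau$ for $j\ge1$, and take $D=1$ for $j=0$ and for the set $Z$. Since $\omega\tau_j\le2$ on $B$ and $|x_t|^k\le|x_t|$, the triangle inequality yields

$$\|Y_j\|^2\le CE_j/\tau\quad(j\ge1),\qquad \|Y_0\|^2+\|\widehat Z\|^2\le CE. \tag{10}$$

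*Cancellation.* Fix $\omega\in B$. As $\omega\tau_0\in[0.1,0.54]$, we have $|\widehat A_0(\omega)|\le C|Y_0(\omega)|$.

For $j\ge1$ we have $\omega\tau_j\in[0.4,1.76]$, and so $|\chi(\omega\tau_j)-1|\ge c|\omega\tau_j-1|$. Let $j_*\in\{1,\dots,N\}$ minimize $|\omega\tau_j-1|$. Then

$$2|\omega\tau_j-1|\ \ge\ \omega|\tau_j-\tau_{j_*}|\ \ge\ 0.04\,|j-j_*|/N .$$

By the Cauchy–Schwarz inequality, at the point $\omega$,

$$S:=\sum_{j\ge1,\ j\ne j_*}|\widehat A_j|\ \le\ CN\sum_{j\ge1,\ j\ne j_*}\frac{|Y_j|}{|j-j_*|}\ \le\ CN\Big(\sum_{j=1}^N|Y_j|^2\Big)^{1/2}.$$

The sets $A_0,\dots,A_N,Z$ partition $\{1,\dots,T\}$, and the geometric sum $\sum_{t=1}^T\chi(\omega t)$ is $O(\tau)$ on $B$. Thus $|\widehat A_{j_*}|\le S+|\widehat A_0|+|\widehat Z|+C\tau$. Combining these bounds, we find that throughout $B$,

$$\sum_{j=1}^N|\widehat A_j|^2\ \le\ S^2+|\widehat A_{j_*}|^2\ \le\ C\Big(N^2\sum_{j=1}^N|Y_j|^2+|Y_0|^2+|\widehat Z|^2+\tau^2\Big).$$

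Integrate over $B$, and use Eqs. **9** and **10** together with $N^2\le\tau$. The result is

$$\frac1\tau\sum_{j=1}^N|A_j|\le C(E+\tau).$$

With Eq. **8** and the bounds $E\le C\Lambda+n$ and $\tau\le4n$, this proves Eq. **7**.

*Two pages.* Take $w_1=1$, $e^{-\alpha_1}=0.4$, $w_2=0.36$ and $\alpha_2=10$. For every integer $g\ge1$ we have $H_1(g)\le0.36+0.24g$ and $H_2(g)\le0.36$. Summing over the fetches gives $V\le0.6$ for every slotted policy. On the other hand,

$$\mathrm{OPT}\ \ge\ \varphi_1(5/7)+\varphi_2(2/7)=\tfrac57\big(1-0.4^{7/5}\big)+\tfrac27\cdot0.36\,\big(1-e^{-35}\big)>0.619,$$

and $0.6/0.619<0.97$. This completes the proof of *Theorem 1*. □

*Remark 9 (the frequencies of the best independent policy):* No derandomization that keeps the frequencies of ref. 2 can achieve *Theorem 1(i)*. In continuous time those frequencies are $\rho_i=\Delta_i(\sqrt{w_i/\lambda'}-1)_+$, with $\lambda'$ chosen so that they sum to 1.

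Take two groups of identical pages. The first has $w=1.13^2$ and total change rate $10/3$. The second has $w=(1+\xi)^2$ and total change rate $17/(30\xi)$, where $\xi>0$. Then $\lambda'=1$, and the groups receive $13/30$ and $17/30$ of the bandwidth. A fetch earns at most $w$, so every policy with these frequencies has

$$V\le\tfrac{13}{30}\cdot1.13^2+\tfrac{17}{30}(1+\xi)^2<1.12$$

for small $\xi$. Giving all the bandwidth to the first group shows that $\mathrm{OPT}\ge1.13^2(1-e^{-10/3})>1.231$, and hence $V<0.91\,\mathrm{OPT}$. This bound does not depend on the number of pages in the groups. As both numbers grow, $\delta\to0$, and the value of *Algorithm 1* tends to OPT.

---

1. Cho J, Garcia-Molina H (2003) Effective page refresh policies for web crawlers. *ACM Trans Database Syst* 28:390–426.
2. Azar Y, Horvitz E, Lubetzky E, Peres Y, Shahaf D (2018) Tractable near-optimal policies for crawling. *Proc Natl Acad Sci USA* 115:8099–8103.
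3. Kolobov A, Peres Y, Lubetzky E, Horvitz E (2019) Optimal freshness crawl under politeness constraints. *Proceedings of ACM SIGIR 2019*.
4. Busa-Fekete R, et al. (2025) A scalable crawling algorithm utilizing noisy change-indicating signals. *Proceedings of the ACM Web Conference 2025*. arXiv:2502.02430.
5. Kleinberg R, Immorlica N (2018) Recharging bandits. *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*, pp. 309–319.
6. Kleinberg R, Mishra A (2026) NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.
7. Bar-Noy A, Nisgav A, Patt-Shamir B (2002) Nearly optimal perfectly periodic schedules. *Distrib Comput* 15:207–220.
8. Gąsieniec L, et al. (2024) Perpetual maintenance of machines with different urgency requirements. *J Comput Syst Sci* 139:103476.
9. Pinwheel density for large minimum periods and Bamboo Garden Trimming. Preprint, arXiv:2612.50834.
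10. Kempe D, Schulman LJ, Tamuz O (2018) Quasi-regular sequences and optimal schedules for security games. *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1611.07169.
11. Roundy R (1985) 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Manage Sci* 31:1416–1430.
12. Frederickson GN, Johnson DB (1982) The complexity of selection and ranking in X+Y and matrices with sorted columns. *J Comput Syst Sci* 24:197–208.
13. Wolf JL, Squillante MS, Yu PS, Sethuraman J, Ozsen L (2002) Optimal crawling strategies for web search engines. *Proceedings of the 11th International World Wide Web Conference*, pp. 136–147.
14. Montgomery HL, Vaughan RC (1974) Hilbert's inequality. *J London Math Soc (2)* 8:73–82.
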